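# How Much Does Randomness Help in Escaping Sharp Minima?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahn, Jadbabaie and Sra showed that gradients at randomly perturbed points find an $(\epsilon,\sqrt\epsilon)$-flat minimum in a number of steps independent of the dimension $d$. We ask (i) whether the perturbations have to be random, and (ii) whether more derivatives can replace the randomness. We answer both questions with bounds that are tight up to constants whenever $d\ge C\log^2(1/\epsilon)$. A deterministic algorithm needs $\Theta(d/\epsilon)$ gradient queries. It needs as many queries to the full Hessian, even though each one reveals the flatness exactly. With function values alone it needs $\Theta(d^2/\epsilon)$ queries. In all three models, randomness saves a factor of exactly $\Theta(\max\{\sqrt d,\,d\sqrt\epsilon\})$. With third derivatives it saves only a constant.

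## 1 Introduction

An overparameterized loss $f:\mathbb R^d\to\mathbb R$ typically has a manifold of minima, and one would like to reach a flat point on it. Ahn, Jadbabaie and Sra [1] turned this goal into a complexity question. They measure flatness by the normalized trace
$$\overline{\mathrm{tr}}(x)=\tfrac1d\operatorname{tr}\nabla^2f(x)$$
and seek an approximate stationary point of $\overline{\mathrm{tr}}$ on the set of minima. Their randomly smoothed perturbation algorithm finds one with $O(\epsilon^{-3})$ gradients. This paper determines what the randomness in such algorithms is worth.

### 1.1 Why Randomness?

Known results on the bias of optimizers toward flat minima fall into two groups.

- *Randomized dynamics reduce the trace.* Examples are SGD with label noise [2], single-sample sharpness-aware minimization (SAM) [3], and both algorithms of [1].
- *Full-batch dynamics reduce the top eigenvalue.* Examples are full-batch SAM [3], normalized gradient descent [4], and critically damped Polyak steps [5].

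These results concern particular algorithms. They leave open whether some other deterministic rule reduces the trace cheaply. Such a rule might spend $d$ queries once to learn the Hessian, then track a few well-chosen directions. We show that this is impossible in general: the factor $d$ must be paid again at each of $1/\epsilon$ stages.

### 1.2 Overview of the Main Results

- In Section 3, we prove lower bounds for deterministic algorithms (Theorem 1). Perturbing every coordinate at every step turns out to be optimal.
- In Section 4, we give the matching algorithm and a randomized version of it (Theorem 2). We then show that no randomized algorithm does better, from function values, gradients or Hessians (Theorem 3).

| A query returns | Deterministic | Randomized |
|---|---|---|
| $f$ | $\Theta(d^2/\epsilon)$ | $\Theta(d\min\{\sqrt d,\epsilon^{-1/2}\}/\epsilon)$ |
| $f,\nabla f$ | $\Theta(d/\epsilon)$ | $\Theta(\min\{\sqrt d,\epsilon^{-1/2}\}/\epsilon)$ |
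| $f,\nabla f,\nabla^2f$ | $\Theta(d/\epsilon)$ | $\Theta(\min\{\sqrt d,\epsilon^{-1/2}\}/\epsilon)$ |
| $f,\dots,\nabla^3f$ | $\Theta(1/\epsilon)$ | $\Theta(1/\epsilon)$ |

*Table 1: Queries needed for an $(\epsilon,\sqrt\epsilon)$-flat minimum when $d\ge C\log^2(1/\epsilon)$.*

The upper bounds adapt standard tools. The main contribution is the lower bounds, which all come from one family of losses.

## 2 Formulating the Question

### 2.1 Losses and Flat Minima

Norms of tensors are operator norms. Let $\mathcal X^\star$ be the set of local minima of $f$.

**Assumption 1.**

(a) $f$ is $C^4$, and $\|\nabla^if\|\le\beta$ everywhere for $i=2,3,4$.

(b) $\mathcal X^\star$ is a nonempty $C^2$ submanifold and a closed subset of $\mathbb R^d$. At each $x\in\mathcal X^\star$, the kernel of $\nabla^2f(x)$ is the tangent space, and all other eigenvalues are at least $\alpha$.

Condition (b) is the geometric form of the local Polyak–Łojasiewicz condition used in [1]; see [6] for the equivalence.

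Let $\Phi(x)$ be the limit of the gradient flow started at $x$. For $x\in\mathcal X^\star$, let $P_x$ be the orthogonal projector onto the tangent space. Since $\partial\Phi(x)=P_x$ [2], the definition in [1] reads as follows.

**Definition 1 (Flat minima [1]).** A point $x$ is an $(\epsilon,\epsilon')$-flat minimum if $x^\star=\Phi(x)$ lies in $\mathcal X^\star$ and
$$\|x-x^\star\|\le\epsilon,\qquad \|P_{x^\star}\nabla\overline{\mathrm{tr}}(x^\star)\|\le\epsilon'.$$

### 2.2 Query Complexity

**Definition 2.** An *order-$p$ query* at $x$ returns $f(x),\dots,\nabla^pf(x)$ exactly. Let $\mathrm{Det}_p$ be the least number of such queries with which a deterministic algorithm finds an $(\epsilon,\sqrt\epsilon)$-flat minimum of every $f$ satisfying Assumption 1, given a point within distance $\zeta$ of $\mathcal X^\star$. Define $\mathrm{Rand}_p$ likewise for randomized algorithms with success probability $2/3$.

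Queries may be adaptive and may lie anywhere in $\mathbb R^d$. We fix $\alpha\le1/2$, a sufficiently large constant $\beta$, and a sufficiently small $\zeta=\zeta(\alpha,\beta)$. The letters $c,C$ denote positive constants independent of $d$ and $\epsilon$. **Throughout, $\epsilon$ is sufficiently small and $d\ge C\log^2(1/\epsilon)$.**

## 3 Deterministic Algorithms Escape Sharp Minima Slowly

### 3.1 Main Result

**Theorem 1.** We have $\mathrm{Det}_0=\Omega(d^2/\epsilon)$ and $\mathrm{Det}_1\ge\mathrm{Det}_2=\Omega(d/\epsilon)$. These bounds hold even if $\mathcal X^\star$ is a sphere known to the algorithm.

**Why do Hessians not help?** A Hessian gives the value of $\overline{\mathrm{tr}}$, but the algorithm needs its gradient. Consider a cubic term $\langle u,x\rangle\|\Pi y\|^2$, where $\Pi$ is a projector of rank $\Omega(d)$. It changes $\nabla\overline{\mathrm{tr}}$ by a constant. Yet it vanishes to second order at every point with $\langle u,x\rangle=0$ and $\Pi y=0$.

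**Remark 1 (Few random bits).** The proof shows that none of the queried points is flat. Apply it to all $2^r$ runs of an algorithm with $r$ random bits, executed one after another, with their outputs counted as queries. If each run uses $q$ gradients, success requires $2^r(q+1)\ge cd/\epsilon$. Thus $\mathrm{poly}(1/\epsilon)$ gradients suffice only with $\log_2d-O(\log(1/\epsilon))$ or more random bits.

### 3.2 Proof Sketch of Theorem 1

The full proof is in Appendices A and B. It has two parts: hiding one direction of improvement, and forcing the algorithm to find $1/\epsilon$ such directions in order.

**One direction can be hidden from many queries.** For a trilinear form $T$ on $\mathbb R^k\times\mathbb R^n\times\mathbb R^n$, define its partial trace
$$\operatorname{ptr}T=\frac1n\sum_{i=1}^nT[\,\cdot\,,e_i,e_i]\in\mathbb R^k .$$
A term $T[\sigma,y,y]$ in the loss contributes a multiple of $\operatorname{ptr}T$ to the gradient of the trace.

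**Lemma 1.** Let $k\le n$, and fix $m$ points $(\sigma_i,y_i)\in\mathbb R^k\times\mathbb R^n$. Suppose that either $p=0$ and $m\le kn/4$, or $p=2$ and $m\le k/2$. Then there is a subspace of $\mathbb R^k$ of dimension at least $k/2$ with the following property. Each unit vector $u$ in it equals $\operatorname{ptr}T$ for some $T$ with $\|T\|\le2$, such that $(\sigma,y)\mapsto T[\sigma,y,y]$ and its derivatives up to order $p$ vanish at all $m$ points.

*Proof.* For $p=2$, let $\Pi$ project onto the orthogonal complement of the $y_i$. For $u$ orthogonal to all $\sigma_i$, take
$$T[\sigma,y,y']=\frac{n}{\operatorname{rank}\Pi}\langle u,\sigma\rangle\, y^\top\Pi y'.$$

For $p=0$, let $\Pi$ project $\mathbb R^k\otimes\mathbb R^n$ onto the orthogonal complement of the vectors $\sigma_i\otimes y_i$. For $w\in\mathbb R^k$, put
$$T_w[\sigma,y,y']=\langle w\otimes y',\Pi(\sigma\otimes y)\rangle .$$
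This form vanishes at the given points, and $\|T_w\|\le\|w\|$. Also $\operatorname{ptr}T_w=Mw$, where $M_{ab}=\frac1n\sum_i\langle e_a\otimes e_i,\Pi(e_b\otimes e_i)\rangle$. We have $0\preceq M\preceq I$ and $\operatorname{tr}M\ge k-m/n\ge3k/4$. So at least $k/2$ eigenvalues of $M$ are at least $1/2$. For a unit vector $u$ in the span of their eigenvectors, solve $Mw=u$ with $\|w\|\le2$. ∎

**The directions can be arranged in sequence.** The usual tool is the chain of Carmon et al. [7], which has $1/\epsilon$ links of length $\sqrt\epsilon$. The direct way to use it fails here. If $S$ is that chain, the loss $(1+S(x))\|y\|^2$ has fourth derivatives of order $\|y\|^2/\epsilon$. Cutting off at $\|y\|\approx\sqrt\epsilon$ does not help, because $S$ varies by a constant in total.

We arrange the links in a binary tree instead. Once a subtree is completed, a single wider gate replaces its contribution by a constant. At height $j$, the amplitude is about $2^j\epsilon$ and the width is about $2^{3j/4}\sqrt\epsilon$. Each height is cut off in $y$ at its own width and contributes $O(2^{-j/2})$ to the fourth derivative. Completed subtrees also release their coordinates, so every leaf can hide its direction in $\Omega(d)$ dimensions.

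**Combining the two parts.** The adversary applies Lemma 1 to each of the $\Theta(1/\epsilon)$ leaves in turn.

## 4 Faster Escape with Random Perturbations

### 4.1 Main Results

Perturbing coordinate $i$ gives the vector
$$g_i(x)=\epsilon^{-2}\big[\nabla f(x+\epsilon e_i)+\nabla f(x-\epsilon e_i)-2\nabla f(x)\big].$$
The average $\bar g$ of the $g_i$ approximates $\nabla\overline{\mathrm{tr}}$. We either compute this average or track it with the SARAH/SPIDER estimator [8, 9]. Let $\mathrm{GD}(x)$ denote the result of $C\log(1/\epsilon)$ gradient steps on $f$ with step size $1/\beta$.

> **Algorithm 1: Coordinate Perturbation**
>
> Set $\eta=c\sqrt\epsilon$, $K=\lceil\eta^{-2}\rceil$, $N=\min\{d,K\}$ and $b=\lceil\sqrt N\rceil$. Obtain $x_0$ by applying GD to the given point. For $t=0,\dots,K-1$:
>
> 1. *Deterministic version:* set $v_t=\bar g(x_t)$.
>
>    *Randomized version:* if $b$ divides $t$, let $v_t$ be the average of $g_i(x_t)$ over all indices when $N=d$, and over $N$ random indices otherwise. If $b$ does not divide $t$, add to $v_{t-1}$ the average of $g_i(x_t)-g_i(x_{t-1})$ over $b$ random indices.
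> 2. Set $w_t=\frac{\|v_t\|}{\epsilon}\big(\mathrm{GD}(x_t+\epsilon v_t/\|v_t\|)-x_t\big)$.
> 3. Set $x_{t+1}=\mathrm{GD}(x_t-\eta w_t/\|w_t\|)$.
>
> Return the $x_t$ with the smallest $\|w_t\|$ (deterministic), or a uniformly random $x_t$ with $t<K$ (randomized).

Random indices are independent and uniform, and we use the convention $0/0=0$.

**Theorem 2.** Algorithm 1 gives
$$\mathrm{Det}_1=O(d/\epsilon),\qquad \mathrm{Rand}_1=O\big(\min\{\sqrt d,\epsilon^{-1/2}\}/\epsilon\big).$$
The same bounds multiplied by $d$ hold for $p=0$. Moreover, $\mathrm{Det}_3=O(1/\epsilon)$.

**Theorem 3.** We have
$$\mathrm{Rand}_0=\Omega\big(d\min\{\sqrt d,\epsilon^{-1/2}\}/\epsilon\big),\qquad \mathrm{Rand}_2=\Omega\big(\min\{\sqrt d,\epsilon^{-1/2}\}/\epsilon\big),$$
and $\mathrm{Rand}_3=\Omega(1/\epsilon)$.

Complexity is nonincreasing in $p$, and $\mathrm{Rand}_p\le\mathrm{Det}_p$. So Theorems 1–3 give every entry of Table 1.

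### 4.2 Proof Sketch of Theorem 3

We use the same tree, but each leaf now hides its direction under a Gaussian tensor that is $\kappa$ times larger. To keep the loss smooth we stretch all widths by $\kappa$, which leaves $\Theta(1/(\kappa\epsilon))$ leaves. Each leaf costs $\Omega(\kappa^2)$ Hessians or $\Omega(d\kappa^2)$ function values. Taking $\kappa\asymp\min\{\sqrt d,\epsilon^{-1/2}\}$ gives the theorem.

Exact function values need care, because the algorithm may subtract nearly equal queries to cancel noise. The next lemma bounds what all linear combinations of the queries can reveal.

**Lemma 2.** Let $\Pi_E$ project onto the span $E$ of $m$ tensors $\sigma_i\otimes y_i\otimes y_i$. Then $\sum_{a=1}^k\|\Pi_E(e_a\otimes I_n)\|_F^2\le m$.

*Proof.* Call the sum $X$. Write $\Pi_E(e_a\otimes I_n)=\sum_i(w_i)_a\,\sigma_i\otimes y_i\otimes y_i$ with $w_i\in\mathbb R^k$. The $kn\times kn$ matrix
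$$Z=\sum_i(w_i\otimes y_i)(\sigma_i\otimes y_i)^\top$$
has rank at most $m$. Its entries are those of the $k$ projected tensors, so $\|Z\|_F^2=X$. Also $\operatorname{tr}Z=\sum_a\langle e_a\otimes I_n,\Pi_E(e_a\otimes I_n)\rangle=X$. Now $\operatorname{tr}Z\le\sqrt m\,\|Z\|_F$ gives $X\le m$. ∎

Theorems 2 and 3 are proved in Appendices C and D.

## 5 Related Work and Future Work

The closest work is [1], which proves the $O(\epsilon^{-3})$ upper bound and calls for lower bounds. We know of no published lower bound for its notion of flat minima. Zhang et al. [10] find flat minima from function values, for convex losses and a global notion of flatness. Zhang, Li and Ju [11] give matching bounds for a noise-injection method that seeks stationary points of a smoothed loss. Neither result covers the problem studied here.

Several ingredients come from earlier work. Gates that vanish below a threshold are from [7]. Revealing a hard instance in phases, and separating deterministic from randomized algorithms, follow Woodworth and Srebro [12] on finite sums. Trading chain length for noise follows [9, 13]. Those lower bounds do not transfer directly, because a query here can mix all normal directions and can return a whole Hessian. Cutting off each scale at its own width is the idea behind Whitney's extension theorem [14]. Lemmas 1 and 2 use the classical device of flattening a tensor to a matrix, and they are related in spirit to lower bounds for trace estimation [15]. A Riemannian version of SPIDER appears in [16].

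The price of determinism has also been studied for escaping saddle points [17, Section 9.2], for zeroth-order stationarity [18], and for nonsmooth stationarity [19].

Our results do not cover dimensions below $C\log^2(1/\epsilon)$, losses with bounded fifth derivatives, or per-sample access to a training loss. The exact tradeoff between queries and random bits also remains open.

# Appendix

## A Preliminaries: The Hard Family

### A.1 Construction

**Parameters.** We choose absolute constants in this order: $c_0$ small, $c_1$ small, $C_0$ large. Put $s=C_0\sqrt\epsilon$. For a parameter $\kappa\in[1,1/s]$, put
$$\rho=\kappa s,\qquad J=\Big\lfloor\log_2\frac{c_0}{s\rho}\Big\rfloor,\qquad \rho_j=2^{3j/4}\rho,\qquad R=\frac{c_0}{sJ}.$$
Then $2^J=\Theta(1/(\kappa\epsilon))$, $J=\Theta(\log(1/\epsilon))$, and $s\rho_J\le c_02^{-J/4}$. For small $\epsilon$, it follows that
$$R\ge\max\{1,\rho_J\},\qquad 1000\rho_J\le sR^2. \tag{1}$$

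**Coordinates.** Take a complete binary tree of height $J$, with leaves at height $0$. Write a point of $\mathbb R^d$ as $(x,y)$, where $x=(\xi,z)$, $\xi\in\mathbb R$ and $y\in\mathbb R^n$.

The vector $z$ consists of $2J+1$ blocks, called *registers*. The root has its own register. At every other height, all left children share one register and all right children share another. The two leaf registers have dimension $k=\lfloor d/8\rfloor$, and the others have dimension $k'=\lfloor d/(8J)\rfloor$. This leaves $n\ge d/4$.

The assumption $d\ge C\log^2(1/\epsilon)$ makes $k'$ a large multiple of $J+\log d$. So, for each absolute constant $c$ used below,
$$4^{J+2}d^2e^{-ck'}\le1/100. \tag{2}$$

**Hidden data.** Each vertex $v$ has a *key* $u_v$, which is a vector in its register. Each leaf also has a trilinear form $T_v$ with $\operatorname{ptr}T_v=u_v$. The data are *admissible* if $4/5\le\|u_v\|\le1$ for all vertices and $\|T_v\|\le10\kappa$ for all leaves.

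For $v$ of height $j$, let $z_v$ be its register and define
$$r_v=\sqrt{\rho_j^2+\|z_v\|^2},\qquad \sigma_v=z_v/r_v,\qquad a_v=\langle u_v,\sigma_v\rangle .$$
The functions $r_v$ and $\sigma_v$ depend only on the register and involve no hidden data.

**The progress function.** Fix smooth nondecreasing functions $\theta,\psi:\mathbb R\to[0,1]$ such that

- $\theta=0$ on $(-\infty,1/4]$ and $\theta=1$ on $[1/2,\infty)$;
- $\psi=0$ on $(-\infty,1/8]$ and $\psi'\ge1$ on $[1/4,1/2]$.

Let $D_0=2s\rho$ and $D_j=2D_{j-1}+3s\rho_j$, so that $D_j\le Cs\rho2^j$. At a leaf, put $Q_v=q_v=s\rho(1+a_v)$. At a vertex $v$ of height $j\ge1$, with left child $v'$ and right child $v''$, put
$$
\begin{aligned}
q_v&=\theta(a_{v'})\big[D_{j-1}+s\rho_j\,\theta(a_{v''})(1+a_v)\big]+s\rho_{j-1}\psi(a_{v'}),\\
Q_v&=(1-\theta(a_{v'}))\,Q_{v'}+\theta(a_{v'})\,Q_{v''}+q_v .
\end{aligned}\tag{3}
$$
Write $Q=Q_{\rm root}$. Unrolling (3) gives $Q=\sum_v\omega_vq_v$, where $\omega_v$ is the product of the factors $1-\theta$ or $\theta$ along the path from the root to $v$.

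**The loss.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[4,\infty)$. Write $[y]_r=\|y\|^2\chi(\|y\|^2/r^2)$. Define
$$
\gamma_v=\begin{cases}q_v\,[y]_{\rho_j}&\text{if $v$ has height } j\ge1,\\
s\rho\,\chi(\|y\|^2/\rho^2)\big(\|y\|^2+T_v[\sigma_v,y,y]\big)&\text{if $v$ is a leaf,}\end{cases}
$$
$$\Gamma(z,y)=[y]_R+\sum_v\omega_v\gamma_v-\frac s{100}\sum_{\rm registers}r\,[y]_r .$$
In the last sum, $r$ is the function $r_v$ of the register.

Fix a smooth $h$ with $h(t)=1-t^2$ near $0$, $h'<0$ on $(0,1)$, and $h(t)=(t-1)^2/2$ for $t\ge1/2$. The loss is
$$f(x,y)=R^2h\Big(\frac{\|x\|}R\Big)+\frac{\|y\|^2}2+c_1\frac\xi R\,\chi\Big(\frac{\|x\|^2}{R^2}\Big)\,\Gamma(z,y). \tag{4}$$

### A.2 Auxiliary Lemmas

These three lemmas are proved in Appendix E.

**Lemma 3 (Smoothness).** For admissible data, $f$ satisfies Assumption 1 with $\alpha=1/2$ and an absolute constant $\beta$. Its set of local minima is $\mathcal X^\star=\{\|x\|=R,\ y=0\}$.

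**Lemma 4 (Flatness requires the root's key).** For admissible data, no point with $a_{\rm root}<1/8$ is an $(\epsilon,\sqrt\epsilon)$-flat minimum.

Order the vertices recursively: first the left subtree, then the right subtree, then their parent. The root comes last.

**Lemma 5 (Locality).** For each leaf $t$, there are smooth functions $F_t,G_t$, determined by the data of the vertices $v<t$, such that
$$f=F_t+G_t\cdot T_t[\sigma_t,y,y] \tag{5}$$
on the open set where $a_v<1/8$ for all $v\ge t$.

## B Proof of Theorem 1

Take $\kappa=1$. Let $m=\lfloor kn/4\rfloor$ if $p=0$, and $m=\lfloor k/2\rfloor$ if $p=2$. Start the algorithm at a fixed point of $\mathcal X^\star$, and count its output as a query. We answer $2^Jm$ queries, in one phase for each leaf.

When the phase of leaf $t$ begins, the data of all $v<t$ have been fixed. Answer the next $m$ queries according to $F_t$. Then apply Lemma 1 to the pairs $(\sigma_t,y)$ of these $m$ queries.

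A uniformly random unit vector in the resulting subspace gives $a_t\ge1/8$ at any fixed point with probability at most $e^{-ck}$. By (2), some unit vector $u_t$ in that subspace gives $a_t<1/8$ at every query made so far, including those of earlier phases. Fix this key and the form $T_t$ from Lemma 1.

Next, fix the keys of the internal vertices that follow $t$, up to the next leaf if there is one. Choose them as unit vectors with $a_v<1/8$ at every query made so far. They exist by the same union bound.

The final data are admissible. A query from phase $t$ has $a_v<1/8$ for all $v\ge t$, because those keys were chosen after it. So (5) holds near that query, and its second term vanishes there to order $p$. All answers therefore agree with the final loss $f$.

Every query has $a_{\rm root}<1/8$, so none is flat by Lemma 4. Finally, $2^Jm$ is $\Omega(d^2/\epsilon)$ for $p=0$ and $\Omega(d/\epsilon)$ for $p=2$. ∎

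## C Proof of Theorem 2

**Lemma 6.** Under Assumption 1, the following hold for $x,x'\in\mathcal X^\star$ and $\|u\|\le\zeta$.

1. $\|P_x-P_{x'}\|\le C\|x-x'\|$ and $\|(I-P_x)(x'-x)\|\le C\|x'-x\|^2$.
2. $\Phi(x+u)\in\mathcal X^\star$ and $\|\Phi(x+u)-x\|\le C\|u\|$.
3. $\mathrm{GD}(x+u)$ is within $\epsilon^2$ of $\mathcal X^\star$, and within $C\|u\|^2+\epsilon^2$ of $x+P_xu$.

*Proof.* Write $H_x=\nabla^2f(x)$. We have
$$\alpha\|(I-P_x)P_{x'}\|\le\|(H_x-H_{x'})P_{x'}\|\le\beta\|x-x'\|.$$
Together with the symmetric bound, this gives the first inequality. The second follows from $0=\nabla f(x')=H_x(x'-x)+O(\|x'-x\|^2)$.

Let $z$ be at distance $\delta\le\zeta$ from $\mathcal X^\star$, with a nearest point $\bar z$. Then $z-\bar z$ is normal to $\mathcal X^\star$, and
$$\nabla f(z)=H_{\bar z}(z-\bar z)+O(\delta^2). \tag{6}$$
So a gradient step multiplies $\delta$ by at most $1-\alpha/(2\beta)$, and the flow contracts $\delta$ at rate at least $\alpha/2$. Since $\|\nabla f(z)\|\le\beta\delta$, both trajectories from $x+u$ have length $O(\|u\|)$ and converge geometrically to points of $\mathcal X^\star$. This proves part 2.

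Along the discrete trajectory, (6) and part 1 give $\|P_x\nabla f(z)\|\le C\|u\|\delta$. Summing over the steps, its limit $x'$ satisfies $P_x(x'-x)=P_xu+O(\|u\|^2)$. Part 1 bounds the normal component of $x'-x$, which proves part 3. ∎

**The estimates are accurate.** We have
$$g_i(x)=\int_{-1}^1(1-|\tau|)\,\nabla\partial_i^2f(x+\tau\epsilon e_i)\,d\tau .$$
So $g_i$ is bounded by $\beta$ and is $\beta$-Lipschitz, and $\|\bar g-\nabla\overline{\mathrm{tr}}\|\le\beta\epsilon$.

Take $\epsilon$ small enough that $\epsilon\le\eta$. By Lemma 6, each $x_t$ is within $\epsilon^2$ of some $\bar x_t\in\mathcal X^\star$, and
$$\bar x_{t+1}-\bar x_t=-\eta P_{\bar x_t}w_t/\|w_t\|+O(\eta^2),\qquad \|w_t-P_{\bar x_t}v_t\|\le C\epsilon\|v_t\|. \tag{7}$$

In the randomized version, $v_t-\bar g(x_t)$ is a martingale between consecutive multiples of $b$. Its initial second moment is at most $\beta^2/K$. It has fewer than $b$ increments, each with second moment at most $C\eta^2/b$. Hence $\mathbb E\|v_t-\bar g(x_t)\|^2\le C\eta^2$.

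Put $\nabla_t=P_{\bar x_t}\nabla\overline{\mathrm{tr}}(\bar x_t)$. In both versions, we obtain $\mathbb E\|w_t-\nabla_t\|\le C\eta$.

**The trace decreases.** The gradient of $\overline{\mathrm{tr}}$ is bounded by $\beta$ and is $\beta$-Lipschitz. So (7) gives
$$\overline{\mathrm{tr}}(\bar x_{t+1})\le\overline{\mathrm{tr}}(\bar x_t)-\eta\|\nabla_t\|+2\eta\|w_t-\nabla_t\|+C\eta^2 .$$
Since $0\le\overline{\mathrm{tr}}\le\beta$ on $\mathcal X^\star$, summing yields $\frac1K\sum_t\mathbb E\|\nabla_t\|\le C\eta$.

Choose the constant in $\eta$ small. Then the returned iterate has $\|\nabla_t\|\le\sqrt\epsilon/2$. This holds always in the deterministic version, and with probability at least $2/3$ in the randomized version by Markov's inequality. By parts 1 and 2 of Lemma 6, that iterate is $(\epsilon,\sqrt\epsilon)$-flat.

**Counting queries.** The two versions use $O(K(d+\log(1/\epsilon)))$ and $O(K(\sqrt N+\log(1/\epsilon)))$ gradients. The assumption on $d$ absorbs the logarithms.

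For $p=0$, finite differences give a gradient to any desired accuracy from $d+1$ values. Each gradient step is a $2$-Lipschitz map. Accuracy $\epsilon^C$ therefore changes each $g_i$ and each call to GD by at most $\epsilon^3$, which the estimates above absorb.

For $p=3$, use $v_t=\nabla\overline{\mathrm{tr}}(x_t)$. Inside the loop, replace GD by three Newton steps restricted to the Hessian eigenvalues above $\alpha/2$. In the notation of (6), the restricted inverse at $z$ is within $O(\delta)$ of the pseudoinverse of $H_{\bar z}$. So one step lands within $O(\delta^2)$ of $\bar z$. Part 1 of Lemma 6 shows that a nearest point to $x+u$ is $x+P_xu+O(\|u\|^2)$. Thus part 3 still holds for $\|u\|\le\sqrt\epsilon$, and each iteration uses $O(1)$ queries. ∎

## D Proof of Theorem 3

For $p\in\{0,2\}$, take $\kappa=\min\{\sqrt d/1000,\,1/s\}$. Let $m=\lfloor c\,d\kappa^2\rfloor$ for $p=0$ and $m=\lfloor c\kappa^2\rfloor$ for $p=2$. For $p=3$, take $\kappa=m=1$. In each case, $2^Jm$ has the order claimed in the theorem.

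**The random instance.** Draw the data of different vertices independently. Internal keys have law $\mathcal N(0,0.81I/k')$. At a leaf, put
$$T=u'\otimes I_n+\kappa W,\qquad u=\operatorname{ptr}T,$$
where $u'\sim\mathcal N(0,0.81I/k)$, and $W$ is independent of $u'$ with independent $\mathcal N(0,1/d)$ entries.

The vector $u-u'$ is an isotropic Gaussian with $\mathbb E\|u-u'\|^2=\kappa^2k/(nd)\le10^{-6}$. The Sudakov–Fernique inequality gives $\mathbb E\|W\|\le\sqrt{3/d}\,(\sqrt k+2\sqrt n)\le6$. By Gaussian concentration and (2), the data are admissible with probability at least $0.99$.

**Lemma 7.** Suppose an algorithm, starting with information independent of $T$, makes $m$ adaptive order-$p$ queries to $(\sigma,y)\mapsto T[\sigma,y,y]$, with $\|\sigma_i\|\le1$. With probability at least $1/2$, all of them satisfy $\langle u,\sigma_i\rangle<1/8$.

*Proof.* For $p=3$, the only query is independent of $u$, so a Gaussian tail bound suffices.

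Otherwise, the answers are linear measurements of $T$. For $p=2$, we reveal the full slices $T[\sigma_i,\cdot,\cdot]$, $T[\cdot,y_i,\cdot]$ and $T[\cdot,\cdot,y_i]$, which determine the answers. Let $E$ be the span of all measurements, and define
$$B_{ab}=\langle e_a\otimes I_n,\Pi_E(e_b\otimes I_n)\rangle .$$
For $p=0$, Lemma 2 gives $\operatorname{tr}B\le m$. For $p=2$, let $X$ and $Y$ be the spans of the $\sigma_i$ and the $y_i$. Then $E^\perp=X^\perp\otimes Y^\perp\otimes Y^\perp$, so
$$\operatorname{tr}B=kn-\dim X^\perp\cdot\dim Y^\perp\le md .$$
In both cases, $\operatorname{tr}B\le c\,d\kappa^2$ for every transcript.

Condition on the algorithm's own randomness. Each measurement is then determined by the earlier answers. So the posterior law of $u'$ is the same Gaussian as for measurements fixed in advance. With $\nu=0.81/k$, its covariance is
$$\Sigma=\big(\nu^{-1}I+d\kappa^{-2}B\big)^{-1},\qquad\text{and}\qquad 0\preceq\nu I-\Sigma\preceq\nu^2d\kappa^{-2}B .$$
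The posterior means $\hat u_i$ form a martingale, and
$$\mathbb E\|\hat u_m\|^2=\mathbb E\operatorname{tr}(\nu I-\Sigma)\le c\,d^2/k^2 .$$
For small $c$, Doob's inequality gives $\max_i\|\hat u_i\|\le1/32$ with probability at least $3/4$.

Given the past, $\langle u'-\hat u_{i-1},\sigma_i\rangle$ is a centered Gaussian of variance at most $1/k$. By (2), these $m$ variables and $\|u-u'\|$ are all at most $1/32$ with probability at least $0.99$. When both events occur, $\langle u,\sigma_i\rangle\le3/32$ for all $i$. ∎

**The leaves must be passed in order.** Consider an algorithm that makes at most $2^Jm/4$ queries, counting its output. Let it repeat its last query forever. Simulate it in one phase for each leaf.

In the phase of leaf $t$, answer using the right side of (5). End the phase after $m$ answers, or as soon as the algorithm proposes a query with $a_t\ge1/8$. In the second case, pass that query unanswered to the next phase.

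Everything before phase $t$ is independent of $T_t$. By Lemma 7, the phase has full length with conditional probability at least $1/2$. The number of full phases therefore dominates a $\mathrm{Binomial}(2^J,1/2)$ variable. With probability at least $0.99$, the simulation answers at least $2^Jm/4$ queries, including the output.

Queries answered in phase $t$ are independent of the keys of all $v>t$. By (2), with probability at least $0.99$, every such query in every phase has $a_v<1/8$ for all those $v$. Lemma 5 then shows that the simulation agrees with the real run. By Lemma 4, the output is not flat.

Thus, with probability at least $0.97$, the instance is admissible and the algorithm fails. On some fixed admissible instance, its success probability is below $2/3$. ∎

## E Proof of Auxiliary Lemmas

### E.1 Proof of Lemma 3

At height $j$, we have $\|\nabla^i\sigma_v\|\le C\rho_j^{-i}$ and $\|\nabla^i[y]_{\rho_j}\|\le C\rho_j^{2-i}$ for $0\le i\le4$. The product rule gives
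$$\|\nabla^i\gamma_v\|\le CA_j\rho_j^{2-i},\qquad\text{where } A_0=\rho^2\text{ and }A_j=s\rho2^j\text{ for }j\ge1. \tag{8}$$

The sum of $\omega_v\gamma_v$ over all vertices of height $j$ obeys the same bound. To see this, build the sum upward through the tree, and measure functions in the norm $\max_{i\le4}\rho_j^i\sup\|\nabla^i(\cdot)\|$. Each step forms a convex combination of two functions, with a weight $\theta(a_w)$ for some $w$ of height $j'\ge j$. This multiplies the larger of their norms by at most $1+C\rho_j/\rho_{j'}$. The product of these factors over $j'\ge j$ is bounded.

We have
$$\sum_jA_j\le1+2c_0,\qquad \sum_jA_j\rho_j^{-2}\le1+\sum_{j\ge1}2^{-j/2}.$$
By Cauchy–Schwarz, $\sum_jA_j\rho_j^{-1}$ is also bounded.

For the last sum in $\Gamma$, the bound $\|\nabla^ir\|\le Cr^{1-i}$ gives $\|\nabla^i(r[y]_r)\|\le Cr^{3-i}$. On $\|x\|\le2R$, we have $\rho_j\le r\le3R$. So the derivatives of that sum of orders $2$, $3$ and $4$ are at most $CsJR$, $CsJ$ and $C\sum_js/\rho_j$. All three are bounded.

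Thus, on $\|x\|\le2R$, we have $\|\nabla^i\Gamma\|\le C$ for $i=2,3,4$. The same estimates and (1) give $\|\nabla^i\Gamma\|\le CR^{2-i}$ for $i=0,1$. The factor multiplying $\Gamma$ in (4) is supported on this set and has $i$th derivative at most $Cc_1R^{-i}$. For small $c_1$, the last term of (4) therefore has derivatives of orders $2,3,4$ bounded by $1/2$. The first two terms have bounded derivatives of these orders because $R\ge1$. This proves Assumption 1(a).

The last term of (4) and its gradient vanish at $y=0$. So $f$ is $\frac12$-strongly convex in $y$, with its minimum at $y=0$. Its local minima are therefore the points $(x,0)$ at which $h(\|x\|/R)$ is locally minimal, namely those with $\|x\|=R$. At these points the Hessian is block diagonal. Its $x$-block is $xx^\top/R^2$, and its $y$-block is at least $I/2$. This proves Assumption 1(b). ∎

**Remark 2.** The guarantee in [1] also depends on bounds for $\partial\Phi$ and $\partial^2\Phi$. Our losses do not exploit these constants. The map $\Phi$ is smooth near $\mathcal X^\star$ [20], and the following argument bounds both derivatives.

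Along a nearby trajectory, the Hessian equals $H+O(e^{-ct})$, where $H\succeq0$ is the Hessian at the limit. By Grönwall's inequality, first variations of the flow are bounded and second variations are $O(t)$. Each solves $\dot v=-Hv+b(t)$ with $b$ bounded. For a first variation, $b$ decays exponentially, and hence so does the normal part of $v$. For a second variation, the tangential part of $b$ then decays exponentially, because $\nabla^3f$ vanishes on triples of tangent vectors (differentiate $H_xP_x=0$ along $\mathcal X^\star$). So both variations are bounded uniformly in time by absolute constants.

### E.2 Proof of Lemma 4

Put
$$V=\frac s{100}\sum_{\rm registers}r,\qquad U=1+Q-V,\qquad S(x)=\frac\xi R\,U(z).$$
Since $\operatorname{ptr}T_v=u_v$, on $\mathcal X^\star$ we have
$$\overline{\mathrm{tr}}(x,0)=\frac{1+n+2c_1nS(x)}d. \tag{9}$$
We show that the gradient of $S$ along the sphere has norm at least $s/1600$ wherever $a_{\rm root}\le1/2$.

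**Step 1: some register is pulled by a single key.** Regard the $a_w\in[-1,1]$ as independent variables. For $v$ of height $j$, induction on (3) gives
$$0\le Q_v\le D_j,\qquad \frac{\partial Q_v}{\partial a_w}\ge0,\qquad \sum_w\frac{\partial Q_v}{\partial a_w}\le Cs\rho2^j. \tag{10}$$
For monotonicity, note that the coefficient of $\theta'(a_{v'})$ is at least $D_{j-1}+Q_{v''}-Q_{v'}\ge0$. For the last bound, each level takes a convex combination of the children's sums and adds at most $CD_j$.

We claim that if $a_v\le1/2$, then the subtree of $v$ contains a vertex $w$, of some height $i$, such that

- $a_w\le1/2$ and $\partial Q_v/\partial a_w\ge s\rho_i$;
- $\partial Q_v/\partial a_{\tilde w}=0$ for every other vertex $\tilde w$ that shares the register of $w$.

For a leaf, take $w=v$. For an internal vertex, each of $v,v',v''$ is alone in its register within the subtree of $v$. There are four cases.

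1. If $a_{v'}\le1/4$, the right subtree has weight zero. Apply the claim to $v'$.
2. If $1/4<a_{v'}\le1/2$, take $w=v'$ and use $\psi'\ge1$.
3. If $a_{v'}>1/2$ and $a_{v''}\le1/2$, then $Q_{v'}$ has weight zero. Apply the claim to $v''$.
4. If $a_{v'}>1/2$ and $a_{v''}>1/2$, take $w=v$.

In cases 1 and 3, the term $q_v$ can only increase the derivative with respect to $a_w$. This proves the claim, which we now apply to the root.

By (1) and (10), we can choose $c_0$ so that, on the sphere,
$$\tfrac34\le U\le\tfrac54,\qquad |\langle z,\nabla U\rangle|\le\tfrac14. \tag{11}$$
Here we use $|\langle z,\nabla a_v\rangle|\le1$ and $0\le\langle z,\nabla V\rangle\le V\le c_0$.

**Step 2: the region $|\xi|\ge R/2$.** Use $z$ as a coordinate on each hemisphere. Then
$$\nabla_zS=\frac\xi R\Big(\nabla Q-\nabla V-\frac{Uz}{\xi^2}\Big).$$
Restrict the bracket to the register of $w$, and drop the subscript $w$. By Step 1, the result is
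$$g=\lambda(u-a\sigma)-\mu\sigma,\qquad \lambda\ge s\sqrt{1-\|\sigma\|^2},\qquad \mu=\frac s{100}+\frac{Ur}{\xi^2}.$$
Write $\hat u=u/\|u\|$ and $\hat a=\langle\hat u,\sigma\rangle$, so that
$$\langle g,\hat u\rangle=\lambda\|u\|(1-\hat a^2)-\mu\hat a .$$

First suppose $\|\sigma\|^2\le3/4$. Then $\lambda\ge s/2$ and $r\le2\rho_J$, so $\mu\le s/50$ by (1). Hence $\langle g,\hat u\rangle\ge s/10-s/50$.

Now suppose $\|\sigma\|^2>3/4$.

- If $\lambda\le\mu/2$, then $\|g\|\ge\mu\|\sigma\|-\lambda\ge\mu/4$, because $\|u-a\sigma\|\le1$.
- If $\lambda>\mu/2$ and $a\le0$, then $\langle g,\hat u\rangle\ge\frac25\mu(1-\hat a^2+|\hat a|)\ge\mu/4$.
- If $\lambda>\mu/2$ and $0<a\le1/2$, the component of $g$ orthogonal to $\sigma$ has norm at least $\lambda\sqrt{16/25-1/3}\ge\mu/4$.

In every case, $\|g\|\ge s/400$. A unit displacement in $z$ lifts to a tangent vector of length at most $2$, and $|\xi|/R\ge1/2$. So the gradient along the sphere has norm at least $s/1600$.

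**Step 3: the region $|\xi|\le R/2$.** Follow the meridian $x(\phi)=R(\sin\phi,\ \cos\phi\cdot z/\|z\|)$, where $|\phi|\le\pi/6$. By (11),
$$\frac{dS}{d\phi}=U\cos\phi-\sin\phi\tan\phi\,\langle z,\nabla U\rangle\ge\frac12 .$$
So the gradient along the sphere has norm at least $1/(2R)\ge s$.

**Conclusion.** Suppose a point has $a_{\rm root}<1/8$. Every minimum within distance $\epsilon$ of it has $a_{\rm root}\le1/8+\epsilon/\rho_J\le1/2$. By (9) and $n\ge d/4$, the projected gradient of $\overline{\mathrm{tr}}$ at such a minimum has norm at least $c_1s/3200$. This exceeds $\sqrt\epsilon$ once $C_0>3200/c_1$. ∎

### E.3 Proof of Lemma 5

The data of a vertex $v$ enter (4) through the gates $\theta(a_v)$ and $\psi(a_v)$, and through one further term. That term is $1+a_v$ for an internal vertex and $T_v[\sigma_v,y,y]$ for a leaf.

Unless $v$ is the first vertex, this term is multiplied by $\theta(a_{v^-})$, where $v^-$ is the predecessor of $v$. For an internal vertex, $v^-$ is its right child, and the factor appears in (3). For a leaf, $v^-$ is a left child, and $v$ is the first leaf in the subtree of its sibling. The factor then appears in $\omega_v$.

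On the set in the lemma, the gates of all $v\ge t$ vanish. This removes all dependence on the data of vertices $v>t$. The data of $t$ remain only in the term $T_t[\sigma_t,y,y]$, which gives (5). ∎
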